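\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
{\sc\Large The number of artificial instruments needed to reverse a slope:\\ consequences for tests of growth convergence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Mougeot, Picard and Tribouley (2011) obtain a negative effect of initial income on growth by adding to the regression a few sines, boxes and Schauder functions of the rank of the regressor. We ask how many such functions are needed to make the slope significantly negative when the simple linear model is true and its slope is positive. With sines and cosines the number is of order $\sqrt n$, and with boxes it is of order $(n/\log n)^{1/3}$. We find the sharp constant in both cases. With the three families together the exact order is $(n/\log n)^{1/(2\ell+6)}$, where $\ell$ is the order of the first derivative of the regressor's quantile function that differs at the two endpoints. The generic exponent is thus $1/8$. For a uniform regressor, $(1+o(1))\log_2 n$ functions are necessary and sufficient.
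\end{abstract}

\section{Introduction}

Suppose that the linear model $Y=\alpha_1+\alpha_2X+\sigma\eps$ holds exactly, with $\alpha_2>0$. With $n$ observations, the Student statistic of the slope is of order $\sqrt n$. Irrelevant control variables fixed in advance leave the estimator unbiased. If they are chosen after looking at $Y$, they may change its sign. We determine how many are needed for this.

The question comes from the convergence hypothesis, according to which the growth rate $Y$ of a country decreases with its initial income $X$ once other factors are held fixed. The dependence of growth regressions on the controls is well documented: see Levine and Renelt (1992) and Sala-i-Martin (1997). Mougeot, Picard and Tribouley (2011) take an unusual step. They sort the countries by $X$ and build instruments, used as controls, that have no economic content: trigonometric functions, boxes and Schauder functions of the rank. They regard a model as good when it uses few of these functions and rejects $\alpha_2=0$. Their algorithm LOLA finds such a model, with about eight functions and a negative slope. To interpret this criterion, one should know how small such a model can be when the convergence hypothesis is false.

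Algebraic conditions for a change of sign in a given sample go back to Leamer (1975); see also Knaeble and Dutter (2017). Tsao, Perry and Cinelli (2024) bound the effect of all subsets of controls through the $R^2$ of the whole pool. This gives no information here, since the dictionary spans $\mathbb R^n$. The closest work we know is Hu and Yang (2026). They show that a single auxiliary variable produces a significant reversal when the sample is fixed and the pool grows to infinity. Their candidates are independent, with directions spread over the whole sphere, which excludes a fixed dictionary. Broderick, Giordano and Meager (2020) count the observations that must be deleted to change a sign. For light-tailed data, Azar, Feldman and Nadler (2025) prove that $o(n)$ deletions have no asymptotic effect. Deleting an observation amounts to adding a box of length one, and we shall see that longer boxes change the answer completely. Finally, post-selection inference bounds the noise in the Student statistic by $O(\sqrt{k\log p})$ over all models with $k$ out of $p$ controls: see Berk et al.\ (2013) and Bachoc, Blanchard and Neuvial (2018). We use this bound, but it does not show that a reversal ever occurs.

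We obtain matching upper and lower bounds. To our knowledge, none were available for a dictionary of this kind. Two mechanisms are involved.

$\bullet$ Sines and Schauder functions together approximate $X$ much faster than either family alone. We find the exact rate, using the uncertainty principle of Donoho and Stark (1989) for the lower bound.

$\bullet$ Boxes can cover all the observations except a few short gaps. The gaps form the omitted category, and the slope is then largely estimated by comparing them with each other. They can be placed where the noise is extreme.

Section 2 defines the reversal number and gives its order for the whole dictionary. Section 3 gives the sharp constants for boxes and for trigonometric functions. Section 4 returns to the growth regression, and Section 5 contains the proofs.

\section{The reversal number and its theoretical properties}

\subsection{The dictionary}

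The observations are sorted so that $X_1\le\dots\le X_n$. A function $g$ on $[0,1]$ is identified with the vector $(g(i/n))_{1\le i\le n}$, and $\|\cdot\|$ is the Euclidean norm. The dictionary is $\cD=\cF\cup\cB\cup\cH$, where
\begin{itemize}
\item $\cF$ contains $\cos(2\pi\lambda x)$ and $\sin(2\pi\lambda x)$ for $\lambda=1,\dots,n$;
\item $\cB$ contains the boxes, that is, the indicators of all intervals;
\item $\cH$ contains the Schauder functions, or hats, $\phi_J$ for dyadic intervals $J$ of length $|J|\ge1/n$. The hat $\phi_J$ is continuous, vanishes outside $J$, equals $1$ at the midpoint of $J$ and is affine on each half.
\end{itemize}
For a model $m\subset\cD$, let $V_m$ be the span of $m$ and the constants, $P_m$ the orthogonal projection on $V_m$, and $r_m=X-P_mX$. If $r_m\ne0$ and $|m|\le n-3$, the least squares regression of $Y$ on $X$ and $V_m$ gives an estimator $\widehat\alpha_2(m)$ of the slope and its usual Student statistic $t_m$.

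\subsection{Model assumptions and reversal criterion}

We assume that
$$Y=\alpha_1+\alpha_2X+\sigma\eps,\qquad \eps\sim N(0,I_n),\qquad \gamma:=\alpha_2/\sigma>0,$$
where $\gamma$ does not depend on $n$. The design is deterministic and satisfies two conditions.
\begin{itemize}
\item {\bf Quantile condition:} for some function $Q$ and some constant $M$, the vector $q=(Q(i/n))_i$ satisfies $\|X-q\|^2\le M$ for all $n$.
\item {\bf Regularity condition:} $Q\in C^\infty[0,1]$ and $Q'>0$ on $[0,1]$.
\end{itemize}
Put
$$R=Q(1)-Q(0),\qquad \ell=\inf\{j\ge1:\ Q^{(j)}(0)\ne Q^{(j)}(1)\}\in\{1,2,\dots,\infty\}.$$
Fix a critical value $z>0$. The \emph{reversal number} of a family $\mathcal A\subset\cD$ is
$$S^*(\mathcal A)=\inf\{|m|:\ m\subset\mathcal A,\ t_m\le -z\}.$$
We write w.h.p.\ for ``with probability tending to one as $n\to\infty$''. The letters $c,C$ denote positive constants that may change from line to line. In the statements of Sections 2 and 3 they do not depend on $n$, $M$ or $z$.

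\subsection{Exact orders}

\begin{theorem}\label{main}
If $\ell<\infty$, then w.h.p.
$$c\Big(\frac n{\log n}\Big)^{1/(2\ell+6)}\le S^*(\cD)\le C\Big(\frac n{\log n}\Big)^{1/(2\ell+6)}.$$
If $\ell=\infty$, then $S^*(\cD)\le n^\delta$ w.h.p.\ for every $\delta>0$. If moreover $Q$ is affine, then w.h.p.
$$\log_2n-C(\log\log n)^2\le S^*(\cD)\le\log_2n+5 .$$
\end{theorem}

The theorem follows from a more precise statement. Below the threshold, not even the sign can be changed. Above it, the wrong sign becomes highly significant.

\begin{proposition}\label{prop}
Each of the following holds w.h.p.
\begin{itemize}
\item {\bf Protection.} If $\ell<\infty$, then $\widehat\alpha_2(m)>0$ for all $m\subset\cD$ with $|m|\le c(n/\log n)^{1/(2\ell+6)}$. If $Q$ is affine, the same is true for $|m|\le\log_2n-C(\log\log n)^2$.
\item {\bf Reversal.} For each fixed integer $1\le\ell'\le\ell$, there is a model with
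$$|m|\le C(n/\log n)^{1/(2\ell'+6)}\quad\text{and}\quad t_m\le-c\sqrt{(|m|+1)\log n}.$$
If $Q$ is affine, there is a model made of $\lfloor\log_2n\rfloor+1$ hats and at most four boxes with $t_m\le-c\sqrt{\log n}$.
\end{itemize}
\end{proposition}

Random designs are covered as well. Let $X$ be a sorted i.i.d.\ sample, independent of $\eps$, from a density $f$ that is supported on $[a,b]$ and is smooth and positive there. Then $X_i=Q(U_{(i)})$, where $Q$ is the quantile function and the $U_{(i)}$ are uniform order statistics. Hence $\mathbb E\|X-q\|^2\le C$. Conditioning on $X$ and letting $M\to\infty$ extends all our theorems to this case. Since $Q'=1/f(Q)$ and $Q''=-f'(Q)/f(Q)^3$, we obtain the following.

\begin{corollary}
For such a design, $S^*(\cD)$ is w.h.p.\ of exact order $(n/\log n)^{1/8}$ if $f(a)\ne f(b)$. It is of exact order $(n/\log n)^{1/10}$ if $f(a)=f(b)$ and $f'(a)\ne f'(b)$, as for a symmetrically truncated Gaussian law. If $f$ is uniform, $S^*(\cD)/\log_2n\to1$ in probability.
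\end{corollary}

\section{Single families and sharp constants}

\subsection{Boxes}

Let $\Gamma=\int_0^1Q'(x)^{2/3}dx$. For a random design, $\Gamma=\int f^{1/3}$.

\begin{theorem}\label{box}
In probability,
$$\frac{S^*(\cB)}{(n/\log n)^{1/3}}\longrightarrow\Gamma\Big(\frac{\gamma^2}4\Big)^{1/3}.$$
\end{theorem}

The factor $\Gamma$ comes from the quantization formula of Panter and Dite (1951). The logarithm comes from the freedom to place the gaps.

\subsection{Sines and cosines}

Let $K_\nu(\tau)=\int_0^\infty e^{-\tau\cosh y}\cosh(\nu y)\,dy$ be the modified Bessel function.

\begin{theorem}\label{trig}
The equation $\tau(K_0(\tau)+K_1(\tau))=K_0(\tau)$ has a unique positive root $\tau_*$. In probability,
$$\frac{S^*(\cF)}{\sqrt n}\longrightarrow\kappa\,\gamma R,\qquad\text{where}\quad \kappa=\frac{e^{\tau_*}\big(K_0(\tau_*)+K_1(\tau_*)\big)}{2\pi^{3/2}} .$$
\end{theorem}

Numerically, $\tau_*\approx0.315$ and $\kappa\approx0.52$. The design enters only through its range.

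\subsection{Conclusion and comments}

The small exponents of Theorem \ref{main} are due to the mixture of families. The family $\cF$ alone has exponent $1/2$. Without $\cF$, and for $Q$ not affine, $S^*(\cB\cup\cH)\ge c(n/\log n)^{1/5}$ w.h.p. To see this, cut an interval where $|Q''|\ge c$ into $4k$ equal parts. A combination of $k$ boxes and hats is affine inside at least $k$ of them, so its squared distance to $q$ is at least $cnk^{-4}$. Lemma \ref{gauss}(b) below then gives the bound.

We have not determined a sharp constant in Theorem \ref{main} for finite $\ell$, nor the exact order when $\ell=\infty$ and $Q$ is not affine.

\section{Back to economic growth}

Mougeot, Picard and Tribouley (2011) select their artificial instruments in two ways: to explain $X$ (their Model 1) or to explain $Y$ (their Model 2). A selection that ignores $Y$ leaves the Student test valid under our assumptions. For a selection that uses $Y$, Theorem \ref{main} shows that a very small model with a significant negative slope is not by itself evidence of convergence. Such models exist w.h.p.\ for every fixed positive slope.

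If $\sigma$ is known, Lemma \ref{gauss}(a) gives an asymptotically valid test of $\alpha_2\ge0$ after any choice of at most $k$ functions: reject when the standardized slope is below $-3\sqrt{k\log n}$. At the model sizes of Proposition \ref{prop} for finite $\ell'$, the order of this critical value cannot be reduced.

These results concern the criterion, and do not show that the published estimates are artifacts. They are asymptotic and describe the worst selection, whereas the study runs LOLA with $n=110$ on $300$ functions, whose boxes are drawn at random. It also finds a negative slope with Model 1, which our mechanism cannot explain. Our lower bounds apply to every subdictionary and every selection rule. Our upper bounds in Theorems \ref{main} and \ref{box} use a free choice of boxes.

\section{Proofs}

Throughout, $n$ is large. Write $\Delta=X-q$, $\eps(I)=\sum_{i\in I}\eps_i$ and
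$$\Psi(g)=\gamma\|g\|^2+\ip g\eps .$$
Then $\widehat\alpha_2(m)=\ip{r_m}Y/\|r_m\|^2=\sigma\Psi(r_m)/\|r_m\|^2$. Every model has residual sum of squares at most $\sigma^2\|\eps\|^2$. So w.h.p.\ the estimate of $\sigma$ is at most $2\sigma$ for all $|m|\le n/4$, and for these models
\begin{equation}\label{student}
\Psi(r_m)<0\quad\Longrightarrow\quad t_m\le\frac{\Psi(r_m)}{2\|r_m\|}.
\end{equation}

\subsection{Two tools}

\begin{lemma}\label{gauss}
Let $k=k_n\ge1$ be deterministic.

(a) For a deterministic family of at most $n^{2k}$ vectors, w.h.p.\ all its members satisfy $|\ip g\eps|\le3\|g\|\sqrt{k\log n}$.

(b) W.h.p., $\widehat\alpha_2(m)>0$ for all $m\subset\cD$ such that $|m|\le k$ and $\gamma^2\|r_m\|^2>9k\log n$.

(c) If $0<b'<b$, the maximum of at least $n^b$ independent $N(0,1)$ variables exceeds $\sqrt{2b'\log n}$ with probability at least $1-\exp(-n^c)$.
\end{lemma}

\begin{proof}
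Part (a) is a union bound. Part (b) follows because $\cD$ contains fewer than $n^2$ distinct vectors. In (c), each variable exceeds the level with probability $n^{-b'+o(1)}$.
\end{proof}

The second tool separates trigonometric polynomials from piecewise affine functions. Read indices modulo $n$. Put $\|g\|_n=\|g\|/\sqrt n$, with scalar product $\ip\cdot\cdot_n$, and let $\widehat g(\nu)=\ip g{\chi_\nu}_n$, where $\chi_\nu(x)=e^{2\pi\mathrm i\nu x}$. For $h=H/n$, with $H$ a positive integer, define
$$(Dg)_i=g_{i+H}-2g_i+g_{i-H}.$$
The operator $D$ is self-adjoint, has norm at most $4$, and satisfies $D\chi_\nu=-4\sin^2(\pi\nu h)\chi_\nu$. Given a finite set $Z\subset[0,1]$ of breakpoints, let $E$ be the set of $i$ such that $i/n$ is within distance $h$ of $Z\cup\{0\}$ on the circle. Its density $\delta_E=\#E/n$ is at most $3(\#Z+1)h$.

\begin{lemma}\label{sep}
If $s$ is affine on each component of $(0,1)\setminus Z$, then $Ds=0$ outside $E$. If $T$ has at most $N$ nonzero Fourier coefficients and $N\delta_E\le1/2$, then $\|T\one_E\|\le\|T\one_{E^c}\|$. Under both assumptions, $\|DT\|\le4\sqrt2\,\|T+s\|$.
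\end{lemma}

\begin{proof}
The first claim is clear. The second is the argument of Donoho and Stark: $\max|T|^2\le N\|T\|_n^2$, so $\|T\one_E\|_n^2\le\|T\|_n^2/2$. For the third, apply the second to $DT$, which equals $D(T+s)$ outside $E$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}: protection}

Let $e(k)=\min\{\|q-v\|:\ v\in V_m,\ m\subset\cD,\ |m|\le k\}$. Any such $v$ can be written $T+s$, where $T$ has at most $2k$ nonzero Fourier coefficients and $s$ is a combination of hats, boxes and a constant. The function $s$ has at most $3k$ breakpoints, so $\delta_E\le12kh$. We put $g=q-v$.

\begin{lemma}\label{low}
If $\ell<\infty$, then $e(k)\ge c\sqrt n\,k^{-\ell-5/2}$ for $C\le k\le n^{1/4}$.
\end{lemma}

\begin{proof}
Take $H=\lfloor\eta n/k^2\rfloor$, where $\eta\le1/216$ is a constant to be chosen. Then $\delta_E\le12\eta/k$. Let $G$ be the convolution of the periodic extension of $Q''|_{[0,1)}$ with $h^{-1}(1-|x|/h)_+$. Outside $E$ we have $Dq=h^2G$, and therefore
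$$p:=G-h^{-2}DT=h^{-2}Dg\qquad\text{outside }E .$$
Let $p_2$ be the part of $G$ with frequencies $3k<|\nu|\le n/2$. We claim that, with constants independent of $\eta$,
\begin{equation}\label{claim}
\|p_2\|_n\le Ck^{3/2-\ell},\qquad |\widehat p(\nu_0)|\ge ck^{1-\ell}\quad\text{for some }0\le\nu_0\le3k .
\end{equation}
Let $a_\nu=\int_0^1Q''\,\overline{\chi_\nu}$. Sampling the Fourier series of $G$ gives $\widehat G(0)=a_0$ and, for $0<|\nu|\le n/2$,
$$\widehat G(\nu)=\sum_{j\in\mathbb Z}a_{\nu+jn}\frac{\sin^2(\pi\nu h)}{(\pi(\nu+jn)h)^2}.$$
If $\ell=1$, then $G$ is bounded and $\widehat p(0)=Q'(1)-Q'(0)\ne0$, which proves \eqref{claim}. If $\ell\ge2$, integration by parts gives $|a_\nu|\sim c|\nu|^{1-\ell}$. The fraction above is at most $\nu^2/(\nu+jn)^2$, so the terms with $j\ne0$ sum to $O(n^{1-\ell})$. Thus $|\widehat G(\nu)|\le C|\nu|^{1-\ell}$, which gives the bound on $p_2$. Also $|\widehat G(\nu)|\ge ck^{1-\ell}$ for $k\le\nu\le3k$. One of these $2k+1$ frequencies is absent from $T$, and \eqref{claim} follows.

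The vector $p-p_2$ has at most $9k$ nonzero Fourier coefficients, and $9k\delta_E\le1/2$. By Lemma \ref{sep},
$$\|p\one_E\|_n\le\|p\one_{E^c}\|_n+2\|p_2\|_n\le4h^{-2}\|g\|_n+Ck^{3/2-\ell}.$$
On the other hand,
$$\widehat p(\nu_0)=h^{-2}\ip g{D\chi_{\nu_0}-D(\chi_{\nu_0}\one_E)}_n+\ip{p\one_E}{\chi_{\nu_0}}_n .$$
The Cauchy--Schwarz inequality now gives
$$ck^{1-\ell}\le\big(4\pi^2\nu_0^2+8h^{-2}\sqrt{\delta_E}\big)\|g\|_n+C\sqrt{\delta_E}\,k^{3/2-\ell}
\le C_\eta k^{7/2}\|g\|_n+C\sqrt\eta\,k^{1-\ell}.$$
Choose $\eta$ so that the last term is at most half of the left side.
\end{proof}

\begin{lemma}\label{lowaff}
If $Q$ is affine, $k\ge2$ and $24k^22^k\le n$, then $e(k)^2\ge n2^{-k}\exp(-C\log^2k)$.
\end{lemma}

\begin{proof}
We first remove $T$. Since $q-s$ is piecewise affine, Lemma \ref{sep} gives $\|DT\|\le4\sqrt2\|g\|$ for every $H\le H_0=\lfloor n/(48k^2)\rfloor$. For $0<|\nu|\le n/2$, take $H=\min(H_0,\lfloor n/(2|\nu|)\rfloor)$. Then $H_0/n\le|\nu|h\le1/2$, and so $|\widehat T(\nu)|\le Ck^4\|g\|_n$. Hence
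\begin{equation}\label{removeT}
\|q-s-\widehat T(0)\|\le Ck^5\|g\| .
\end{equation}

Let $F$ be $Q$ minus the part of $s$ made of hats, and let $\mu(J)$ be the increment of $F$ over a dyadic interval $J$. We have $\mu([0,1])=R$. If $\phi_J\notin m$, the two halves of $J$ have equal increments.

Start from $J=[0,1]$, and repeat the following move as long as $J$ contains the support of a hat of $m$. Let $J'$ be a half of $J$ containing the smaller number of such supports. Move to $J'$ if $|\mu(J')|\ge|\mu(J)|/(k+2)$, and to the other half otherwise. A move of the first kind at least halves the number of supports, so there are at most $1+\log_2k$ such moves. A move of the second kind requires $\phi_J\in m$, so there are at most $k$ of them, and each multiplies $|\mu|$ by at least $1-1/(k+2)$. We end at an interval $J$ on which $F$ is affine, with
$$|J|\ge\frac{2^{-k}}{2k},\qquad|\mu(J)|\ge\frac Re\,(k+2)^{-1-\log_2k}.$$
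The boxes cut $J$ into at most $2k+1$ pieces. One of them contains in its interior $L\ge\max(3,n|J|/(4k))$ design points. On these points $q-s$ is an arithmetic progression with step $\mu(J)/(n|J|)$. Its squared distance to any constant is at least
$$\frac{\mu(J)^2}{n^2|J|^2}\,\frac{L^3-L}{12}\ge c\,\frac{\mu(J)^2\,n|J|}{k^3}.$$
Together with \eqref{removeT}, this proves the lemma.
\end{proof}

For $|m|\le k$ we have $\|r_m\|\ge e(k)-\sqrt M$. If $\ell<\infty$, take $k=\lfloor c(n/\log n)^{1/(2\ell+6)}\rfloor$ with $c$ small. If $Q$ is affine, take $k=\lfloor\log_2n-C(\log\log n)^2\rfloor$ with $C$ large. Lemmas \ref{low} and \ref{lowaff} give $\gamma^2\|r_m\|^2>9k\log n$ in the respective cases, and Lemma \ref{gauss}(b) applies. \qed

\subsection{Proof of Proposition \ref{prop}: reversal}

Let $j_n=\lfloor\log_2n\rfloor$. We call \emph{cascade} the $j_n+1$ hats of the intervals $[0,1]$ and $[\frac12,\frac12+2^{-j}]$, $1\le j\le j_n$. Let $\psi$ be the function that equals $0$ up to $\frac12$, rises linearly to $1$ at $\frac12+2^{-j_n-1}$, and then stays equal to $1$. The function $x-\psi(x)$ is in the span of the cascade. Since $2^{-j_n-1}<1/n$, we have
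\begin{equation}\label{ramp}
\|\psi-\one_{\{i>n/2\}}\|\le1 .
\end{equation}

\begin{lemma}\label{approx}
Let $1\le\ell'\le\ell$ be an integer, $\log n\le k\le n^{1/8}$ and $\rho=1/(4k^2)$. There is a deterministic model $m_0$, made of the sines and cosines of frequency at most $k$ and of at most $Ck$ hats, such that
$$\operatorname{dist}\big(q-R\one_{\{i>n/2\}},V_{m_0}\big)\le C\sqrt n\,k^{-\ell'-5/2}+R .$$
All its hats are affine on $[0,\rho]$ and on $[1-\rho,1]$.
\end{lemma}

\begin{proof}
Let $u$ be the periodic extension of $Q(x)-Rx$, and let $\tilde u$ be a smooth compactly supported function equal to $u$ on $[0,1]$. The derivatives of $u$ of order less than $\ell'$ agree at the two endpoints, so
$$|u(y)-\tilde u(y)|\le C\operatorname{dist}(y,[0,1])^{\ell'}\qquad(y\in\mathbb R).$$
Let $\zeta$ be a real even Schwartz function whose Fourier transform equals $1$ near $0$ and vanishes outside $[-1,1]$, and let $\zeta_k(x)=k\zeta(kx)$. Then $u*\zeta_k$ is a trigonometric polynomial of degree at most $k$. Put $g=u-u*\zeta_k$ and $d(x)=\min(x,1-x)$. On $(0,1)$,
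$$g''=(\tilde u''-\tilde u''*\zeta_k)-(u-\tilde u)*\zeta_k''.$$
The first term is uniformly $O(k^{-N})$ for every $N$. The second is bounded at $x$ by $C\int_{|y|\ge d(x)}|y|^{\ell'}|\zeta_k''(y)|\,dy$. Hence
\begin{equation}\label{curv}
|g''(x)|\le Ck^{2-\ell'}(1+kd(x))^{-5}.
\end{equation}

We now use an adaptive dyadic partition, in the manner of Birman and Solomyak (1967). Let $d(J)=\min_Jd$. Starting from $[0,1]$, bisect $J$ whenever $|J|>k^{-2}(1+kd(J))^2$. A bisected interval has $|J|>k^{-2}$ and $d(J)<|J|^{1/2}$. The number of such intervals is thus at most $\sum_{2^j<k^2}2(2^{j/2}+1)\le Ck$. Since $g(0)=g(1)$, the linear interpolant $s$ of $g$ on the final partition is a constant plus a combination of their hats.

A final interval satisfies $k|J|\le1+kd(J)$, so $1+kd(x)\le2(1+kd(J))$ for $x\in J$. By \eqref{curv},
$$|g(x)-s(x)|\le|J|^2\sup_J|g''|\le Ck^{-2-\ell'}(1+kd(x))^{-1}.$$
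Summing the squares over the design gives $\|g-s\|^2\le Cnk^{-2\ell'-5}$. Finally add the cascade, and use $Q=u+R(x-\psi)+R\psi$ with \eqref{ramp}. None of the hats used has a knot in $(0,\rho)$ or in $(1-\rho,1)$.
\end{proof}

For the last claim of the proposition, where $Q$ is affine, we take instead $k=1$ and $\rho=1/4$, and let $m_0$ be the cascade alone. By \eqref{ramp}, the distance in Lemma \ref{approx} is then at most $R$. The rest of the argument covers both cases.

Let $W=\lfloor n^{1/4}\rfloor$ and $L=\lfloor\log n/(3\gamma R)^2\rfloor$. Let $G_-$ be a union of $k$ disjoint intervals of length $L$ among the first $W$ indices, and let $G_+$ be such a union among the last $W$ indices. These are the gaps. Form $m$ by adding to $m_0$ the indicators of the maximal intervals of $\{i\le n/2\}\setminus G_-$ and of $\{i>n/2\}\setminus G_+$. This uses at most $2k+2$ boxes. Put
$$w=\frac R2(\one_{G_+}-\one_{G_-}).$$

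\begin{lemma}\label{rigid}
For every choice of the gaps, $\|P_mw\|\le n^{-1/2}\|w\|$.
\end{lemma}

\begin{proof}
Write $v\in V_m$ as $T+s+b$. Here $T$ is a trigonometric polynomial of degree at most $k$ with mean zero, $s$ is a constant plus hats, and $b$ is a combination of the boxes. For the cascade alone, $T=0$. Otherwise $s+b$ has at most $Ck$ breakpoints, and Lemma \ref{sep} with $H=\lfloor cn/k^2\rfloor$ gives $\|DT\|_n\le4\sqrt2\|v\|_n$. Since $\sin^2(\pi\nu h)\ge4\nu^2h^2$ for $|\nu|\le k$,
$$\sup|T'|\le C\Big(\sum_{|\nu|\le k}\nu^4|\widehat T(\nu)|^2\Big)^{1/2}\le Ck^4\|v\|_n .$$
Let $s'$ be the slope of $s$ on $[0,\rho]$. As $W/n=o(\rho)$, the vector $b$ is constant on $[\rho/2,\rho]$. If $|s'|>2\sup|T'|$, then $v$ is monotone there with slope at least $|s'|/2$ in absolute value, and so $\|v\|_n^2\ge cs'^2\rho^3$. In either case $|(T+s)'|\le Ck^4\|v\|_n$ on $[0,\rho]$. The same holds on $[1-\rho,1]$.

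The function $T+s$ takes the same value at $0$ and $1$, and $b$ vanishes on the gaps. So on all the gaps, $v$ is within $Ck^4n^{-3/4}\|v\|_n$ of one constant. Since $\sum_iw_i=0$,
$$|\ip vw|\le Ck^4n^{-5/4}\sqrt{2kL}\;\|v\|\,\|w\|\le n^{-1/2}\|v\|\,\|w\| .\qedhere$$
\end{proof}

The vector $R\one_{\{i>n/2\}}-R/2-w$ vanishes on the gaps and is constant on each box, so it belongs to $V_m$. Consequently
$$\|r_m-w\|\le\|P_mw\|+\operatorname{dist}\big(q-R\one_{\{i>n/2\}},V_{m_0}\big)+\sqrt M .$$
Also $\|w\|^2=R^2kL/2\ge ck\log n$. In Lemma \ref{approx}, take $k=\lceil\beta(n/\log n)^{1/(2\ell'+6)}\rceil$ with $\beta$ a large constant. In both cases we obtain
\begin{equation}\label{close}
\|r_m-w\|\le\|w\|/100\qquad\text{for every choice of the gaps.}
\end{equation}

It remains to place the gaps. Among the first $W$ indices, form $k$ groups of at least $n^{1/9}$ intervals of length $L$, all disjoint. From each group, put in $G_-$ the interval $I$ with the largest $\eps(I)$. Build $G_+$ in the same way from the last $W$ indices, taking the smallest $\eps(I)$. By Lemma \ref{gauss}(c) with $b'=1/18$, w.h.p.
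$$\ip w\eps\le-\frac{Rk}3\sqrt{L\log n}=-\frac{\sqrt2}3\,\|w\|\sqrt{k\log n}.$$
The choice of $L$ gives $\gamma\|w\|\le\frac{\sqrt2}6\sqrt{k\log n}$. There are at most $n^{2k}$ choices of the gaps, so Lemma \ref{gauss}(a) applies to the vectors $r_m-w$. With \eqref{close}, we get w.h.p.
$$\Psi(r_m)\le\Big(1.01^2\,\frac{\sqrt2}6-\frac{\sqrt2}3+0.03\Big)\|w\|\sqrt{k\log n}\le-\frac16\|r_m\|\sqrt{k\log n}.$$
By \eqref{student}, $t_m\le-\sqrt{k\log n}/12$. The model has size at most $Ck$ in the first case and at most $j_n+5$ in the second. This proves Proposition \ref{prop} and Theorem \ref{main}. \qed

\subsection{Proof of Theorem \ref{box}}

Fix $\beta>0$ and let $k=\lfloor\beta(n/\log n)^{1/3}\rfloor$. Then $n/k^2\sim\beta^{-3}k\log n$ and $\log(n/k)\sim\frac23\log n$. We prove that, in probability,
\begin{equation}\label{limit}
\frac1{k\log n}\ \min_{m\subset\cB,\ |m|\le k}\Psi(r_m)\longrightarrow\frac{\gamma\Gamma^3}{12\beta^3}-\frac1{3\gamma}.
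\end{equation}
The limit changes sign at $\beta^3=\gamma^2\Gamma^3/4$. The models used for the upper bound have $\|r_m\|^2=O(k\log n)$, so the theorem will follow from \eqref{student}.

Fix a small $\eta>0$. Constants may now depend on $\beta$ but not on $\eta$, and the terms $o(\cdot)$ are taken for fixed $\eta$. An interval $I$ of indices is \emph{long} if its cardinality $|I|$ is at least $b=\lceil\eta n/k\rceil$, and \emph{short} otherwise.

The next lemma says that each cut point gains at most about $\log(n/k)$ in sum of squares. For a bounded number of cut points, an estimate of this type underlies Yao (1988).

\begin{lemma}\label{chi}
W.h.p., every partition of $\{1,\dots,n\}$ into at most $2k+1$ intervals satisfies
$$\sum_I\eps(I)^2/|I|\le(\tfrac43+o(1))\,k\log n .$$
\end{lemma}

\begin{proof}
Refining a partition can only increase the sum, so consider consecutive intervals $I_1,\dots,I_{2k+1}$, written as half-open intervals with integer endpoints. Let $d_j$ be the largest power of two not exceeding $\max(1,|I_j|/\log n)$. Round the endpoints of $I_j$ inwards to multiples of $d_j$, obtaining $I_j'$. By Lemma \ref{gauss}(a), w.h.p.\ $|\eps(I)|\le3\sqrt{|I|\log n}$ for all intervals $I$. On this event, $|\eps(I_j)-\eps(I_j')|\le6\sqrt{|I_j|}$.

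We count the systems $(I_j')$. Each $d_j$ and each ratio $|I_j'|/d_j$ takes at most $C\log n$ values. Given these and $I_j'$, the left endpoint of $I_{j+1}'$ takes at most $3\max(1,d_j/d_{j+1})$ values. Moreover
$$\max(1,d_j/d_{j+1})\,\max(1,d_{j+1}/d_{j+2})\le\max(d_j,d_{j+1})\le|I_j|+|I_{j+1}| .$$
By the arithmetic--geometric mean inequality, the product of the right sides over $j=1,3,\dots,2k-1$ is at most $(n/k)^k$. The number $N$ of systems therefore satisfies $\log N\le k\log(n/k)+Ck\log\log n$.

For each system, $\sum_j\eps(I_j')^2/|I_j'|$ has the $\chi^2_{2k+1}$ law. By Gaussian concentration and a union bound, w.h.p.\ its square root is at most $\sqrt{2k+1}+\sqrt{2(\log N+k)}$ for all systems. Passing back to the $I_j$ adds at most $6\sqrt{2k+1}$ to this square root.
\end{proof}

\begin{lemma}\label{long}
W.h.p., $|\ip g\eps|\le o(\sqrt{k\log n})\,\|g\|$ uniformly over all vectors $g=\sum_I(q-c_I)\one_I$, where the $I$ are disjoint long intervals and the $c_I$ are real numbers.
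\end{lemma}

\begin{proof}
Cut the indices into consecutive blocks of length $b$, the last possibly shorter. Let $\omega_j$ be the maximum of $|\eps(J)|$ over the subintervals $J$ of block $j$. Doob's inequality gives $\mathbb E\omega_j^2\le16b$, so $\sum_j\omega_j^2\le n\sqrt{\log n}$ w.h.p. Let $\Omega_I$ be the same maximum over the subintervals of $I$. A long interval meets at most $3|I|/b$ blocks, and a block meets at most two of the $I$. Hence
$$\sum_I\Omega_I^2/|I|\le\frac6b\sum_j\omega_j^2=o(k\log n).$$
On each $I$ the vector $g$ is monotone, and summation by parts gives $|\ip{g\one_I}\eps|\le3\Omega_I\max_I|g|$. Since $c\le Q'\le C$, we have $\max_I|g|\le C\|g\one_I\|/\sqrt{|I|}$. Conclude by the Cauchy--Schwarz inequality.
\end{proof}

\noindent{\bf Lower bound in \eqref{limit}.} Let $|m|\le k$, $v=P_mX$ and $g=q-v$. Since $r_m=g+\Delta$, we have, uniformly in $m$,
$$\Psi(r_m)\ge(1-\eta)\gamma\|g\|^2+\ip g\eps-O_P(1).$$
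The endpoints of the boxes define at most $2k+1$ cells, on which $v$ is constant. Decompose $g$ orthogonally as $g_1+g_2+g_3$. Here $g_1$ is the restriction of $g$ to the long cells, $g_2$ equals the mean of $g$ on each short cell, and $g_3$ equals $q$ minus its mean on each short cell.

By Lemma \ref{long},
$$(1-\eta)\gamma\|g_1\|^2+\ip{g_1}\eps\ge(1-2\eta)\gamma\|g_1\|^2-o(k\log n).$$
Completing the square and using Lemma \ref{chi},
$$(1-\eta)\gamma\|g_2\|^2+\ip{g_2}\eps\ge-\frac{(1+o(1))\,k\log n}{3(1-\eta)\gamma}.$$
The vector $g_3$ depends only on the partition, and $\|g_3\|^2\le Ckb^3/n^2\le C\eta^3k\log n$. By Lemma \ref{gauss}(a), $|\ip{g_3}\eps|\le C\eta k\log n$.

It remains to bound $\|g_1\|$ from below. Each box, whatever the sign of its coefficient, creates at most one upward jump. So $v$ has at most $k$ upward jumps. Cut the indices at these jumps and at $\lfloor\sqrt k\rfloor$ equally spaced points. This gives at most $k+o(k)$ runs, each of length $o(n)$, on which $v$ is nonincreasing. Let $a_j$ be the minimum of $Q'$ over run $j$, and let $L_j$ be the number of its indices that lie in long cells. Within the run, $g$ increases by at least $a_j/n$ at each step. These indices thus contribute at least $a_j^2(L_j^3-L_j)/(12n^2)$ to $\|g_1\|^2$. The short cells contain at most $3\eta n$ indices, so $\sum_ja_j^{2/3}L_j\ge n(\Gamma-C\eta-o(1))$. H\"older's inequality gives
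$$\|g_1\|^2\ge\big(\Gamma^3-C\eta-o(1)\big)\frac n{12k^2}.$$
Since $\eta$ is arbitrary, the lower bound follows.

\medskip
\noindent{\bf Upper bound in \eqref{limit}.} Let $y_j$ be the quantile of order $j/k$ of the density $\varrho=Q'^{2/3}/\Gamma$. Choose $\eta_1,\eta_2\in(0,\eta]$ such that the set $U=[0,1]\setminus(\frac12-\eta_1,\frac12+\eta_2)$ satisfies
\begin{equation}\label{balance}
\int_U\frac{\varrho(x)\,dx}{Q(x)-Q(1/2)}=0 .
\end{equation}
This is possible because the two one-sided integrals diverge at $1/2$, with opposite signs.

Let $1\le j<k$. If $y_j\notin U$, cut the indices at $\lfloor ny_j\rfloor$. If $y_j\in U$, put
$$\delta_j=Q(y_j)-Q(1/2),\qquad L_j=\Big\lfloor\frac{\log n}{3\gamma^2\delta_j^2}\Big\rfloor .$$
Fix $n^{2/3+o(1)}$ disjoint intervals of length $L_j$ within distance $\eta n/k$ of $ny_j$, and let the gap $G_j$ be the one that minimizes $\delta_j\eps(G_j)$. By Lemma \ref{gauss}(c), w.h.p.\ $\delta_j\eps(G_j)\le-(1-\eta)|\delta_j|(\frac43L_j\log n)^{1/2}$ for all these $j$. Therefore
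\begin{equation}\label{gain}
\Psi(\delta_j\one_{G_j})\le-\big(1-2\eta-o(1)\big)\frac{\log n}{3\gamma}.
\end{equation}
There are at least $(1-C\eta)k$ gaps. The gaps and cuts leave $k$ long cells, of lengths $(1+O(\eta))\,n/(k\varrho(y_j))$. Let $m$ consist of their indicators. Then $P_m$ averages over each cell and over the union of the gaps.

Let $w_1$ equal $q$ minus its mean on each cell and vanish on the gaps, and let $w=w_1+\sum_j\delta_j\one_{G_j}$. Since $Q'^2/\varrho^3=\Gamma^3$, we have $\|w_1\|^2\le(1+C\eta)\Gamma^3n/(12k^2)$. By Lemma \ref{long} and \eqref{gain}, w.h.p.
$$\frac{\Psi(w)}{k\log n}\le\frac{\gamma\Gamma^3}{12\beta^3}-\frac1{3\gamma}+C\eta,\qquad\|w\|^2\le Ck\log n .$$
The sum $\sum_jL_j$ is of exact order $k\log n$, whereas \eqref{balance} gives $\sum_jL_j\delta_j=o(k\log n)$. So the mean of $q$ over the gaps is $Q(1/2)+o(1)$, and $\|r_m-w\|=o(\sqrt{k\log n})$ uniformly over the at most $n^k$ choices of the gaps. By Lemma \ref{gauss}(a), w.h.p.\ $\Psi(r_m)=\Psi(w)+o(k\log n)$. This proves \eqref{limit}. \qed

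\subsection{Proof of Theorem \ref{trig}}

Let $(\varphi_j)$ be the real orthonormal Fourier basis of the vectors with mean zero, with the sines written as $-\sqrt{2/n}\sin(2\pi\lambda x)$, $1\le\lambda<n/2$. Each element of $\cF$ is constant or a multiple of some $\varphi_j$, and every $\varphi_j$ occurs. With $\theta_j=\gamma\ip X{\varphi_j}$ and $\xi_j=\ip\eps{\varphi_j}$,
\begin{equation}\label{diag}
\gamma\Psi(r_m)=\sum_{j\notin m}\theta_j(\theta_j+\xi_j).
\end{equation}

\noindent{\bf Reduction to the sines.} Put $a=\gamma R\sqrt n/(\pi\sqrt2)$ and $L=\lfloor n^{1/3}\rfloor$. Let $\theta^0_j=a/\lambda$ for the sine of frequency $\lambda$, and $\theta^0_j=0$ for the other basis vectors. For $1\le\lambda\le n/2$,
$$\sum_{i=1}^n\frac in\sin\frac{2\pi\lambda i}n=-\frac12\cot\frac{\pi\lambda}n=-\frac n{2\pi\lambda}+O(1),\qquad\sum_{i=1}^n\frac in\cos\frac{2\pi\lambda i}n=\frac12 .$$
The function $Q(x)-Rx$ has equal values at $0$ and $1$, so its coefficients in the basis are $O(\sqrt n/\lambda^2)$. Over the frequencies greater than $L$, it follows that $\sum(\theta_j-\theta_j^0)^2=O(1)$ and $\sum(\theta_j^0)^2\le a^2/L$.

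For $|m|\le Ca$, replacing $\theta$ by $\theta^0$ at these frequencies changes \eqref{diag} by at most
$$O(a/\sqrt L)+O_P(1)+O\big(\sqrt a\,\max_j|\xi_j|\big)=o_P(a).$$
Here we wrote the sum of $(\theta_j-\theta_j^0)\xi_j$ over $j\notin m$ as the full sum minus the sum over $j\in m$. The remaining terms at these frequencies are
$$w_\lambda=(a/\lambda)^2+(a/\lambda)\xi_\lambda,\qquad L<\lambda<n/2 .$$
Each term of \eqref{diag} is at least $-\xi_j^2/4$. So the frequencies up to $L$ contribute at least $-o_P(a)$, uniformly in $m$.

\medskip
\noindent{\bf A law of large numbers.} Let $\xi\sim N(0,1)$, $W_u=u^{-2}+\xi/u$ and $\tau>0$. The quantities $\mathbb P(W_u>\tau)$, $\mathbb E[W_u\one_{W_u\le\tau}]$ and $\mathbb E[W_u^2\one_{W_u\le\tau}]$ are continuous in $u>0$ and are $O(\min(1,u^{-2}))$. For small $u$ this follows from $W_u\ge-\xi^2/4$. Riemann sums and Chebyshev's inequality give, in probability,
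\begin{align*}
\frac1a\#\{\lambda:w_\lambda>\tau\}&\longrightarrow A(\tau):=\int_0^\infty\mathbb P(W_u>\tau)\,du,\\
\frac1a\sum_\lambda w_\lambda\one_{w_\lambda\le\tau}&\longrightarrow B(\tau):=\int_0^\infty\mathbb E[W_u\one_{W_u\le\tau}]\,du .
\end{align*}
Let $\Phi$ be the standard normal distribution function, and let $s=\tau u-1/u$. The two integrands are $1-\Phi(s)$ and $u^{-2}\Phi(s)-u^{-1}\Phi'(s)$. Integrating by parts,
$$A(\tau)=\int_0^\infty(\tau u+u^{-1})\Phi'(s)\,du,\qquad B(\tau)=\int_0^\infty\big((\tau-1)u^{-1}+u^{-3}\big)\Phi'(s)\,du .$$
Substitute $u=e^{y/2}/\sqrt\tau$, so that $s^2/2=\tau(\cosh y-1)$. This gives
$$A(\tau)=\frac{e^\tau}{\sqrt{2\pi}}\big(K_0(\tau)+K_1(\tau)\big),\qquad B(\tau)=\tau A(\tau)-\frac{e^\tau}{\sqrt{2\pi}}K_0(\tau).$$
By its definition, $B$ is strictly increasing on $(0,\infty)$. It is positive at $1$. It tends to $-\infty$ at $0$, because $K_0(\tau)\to\infty$ and $\tau K_1(\tau)\to1$. Hence $B$ has a unique zero, which is $\tau_*$.

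\medskip
\noindent{\bf Conclusion.} For every $m$,
$$\sum_{\lambda\notin m}w_\lambda\ge\sum_\lambda\min(w_\lambda,\tau_*)-\tau_*|m|=\tau_*\big(aA(\tau_*)-|m|\big)+o_P(a).$$
So for each $\eta>0$, w.h.p.\ all models with $|m|\le(1-\eta)aA(\tau_*)$ give a positive slope.

Conversely, fix $0<\tau<\tau_*$. Let $m$ contain all basis vectors of frequency at most $L$, and the sines with $w_\lambda>\tau$. Then
$$|m|=aA(\tau)+o_P(a),\qquad\gamma\Psi(r_m)=aB(\tau)+o_P(a),\qquad\|r_m\|\le Ca/\sqrt L .$$
Since $B(\tau)<0$, \eqref{student} gives $t_m\le-c\sqrt L$ w.h.p. Letting $\tau$ increase to $\tau_*$, we obtain $S^*(\cF)/a\to A(\tau_*)$ in probability. Finally $A(\tau_*)/(\pi\sqrt2)=\kappa$. \qed

\vspace{0.5cm}
\noindent{\Large\bf References}

{\small
\begin{description}
\item[{\rm Azar, E., Feldman, M. J. and Nadler, B.}] (2025). Robustness of OLS to sample removals: theoretical analysis and implications. arXiv:2512.23069.

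\item[{\rm Bachoc, F., Blanchard, G. and Neuvial, P.}] (2018). On the post selection inference constant under restricted isometry properties. \textit{Electronic Journal of Statistics}, \textbf{12}, pp 3736--3757.

\item[{\rm Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L.}] (2013). Valid post-selection inference. \textit{The Annals of Statistics}, \textbf{41}, pp 802--837.

\item[{\rm Birman, M. Sh. and Solomyak, M. Z.}] (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \textit{Matematicheskii Sbornik}, \textbf{73}, pp 331--355.

\item[{\rm Broderick, T., Giordano, R. and Meager, R.}] (2020). An automatic finite-sample robustness metric: when can dropping a little data make a big difference? arXiv:2011.14999.

\item[{\rm Donoho, D. L. and Stark, P. B.}] (1989). Uncertainty principles and signal recovery. \textit{SIAM Journal on Applied Mathematics}, \textbf{49}, pp 906--931.

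\item[{\rm Hu, J. and Yang, Y.}] (2026). Sign hacking with auxiliary variable exploration in the age of big data. arXiv:2607.04078.

\item[{\rm Knaeble, B. and Dutter, S.}] (2017). Reversals of least-square estimates and model-invariant estimation for directions of unique effects. \textit{The American Statistician}, \textbf{71}, pp 97--105. See also arXiv:1503.02722.

\item[{\rm Leamer, E. E.}] (1975). A result on the sign of restricted least-squares estimates. \textit{Journal of Econometrics}, \textbf{3}, pp 387--390.

\item[{\rm Levine, R. and Renelt, D.}] (1992). A sensitivity analysis of cross-country growth regressions. \textit{The American Economic Review}, \textbf{82}, pp 942--963.

\item[{\rm Mougeot, M., Picard, D. and Tribouley, K.}] (2011). A new selection method for high-dimensional instrumental setting: application to the Growth Rate convergence hypothesis. arXiv:1103.3967.

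\item[{\rm Panter, P. F. and Dite, W.}] (1951). Quantization distortion in pulse-count modulation with nonuniform spacing of levels. \textit{Proceedings of the IRE}, \textbf{39}, pp 44--48.

\item[{\rm Sala-i-Martin, X.}] (1997). I just ran two million regressions. \textit{The American Economic Review}, \textbf{87}, pp 178--183.

\item[{\rm Tsao, D., Perry, R. and Cinelli, C.}] (2024). On the minimum strength of (unobserved) covariates to overturn an insignificant result. arXiv:2408.13901.

\item[{\rm Yao, Y.-C.}] (1988). Estimating the number of change-points via Schwarz' criterion. \textit{Statistics and Probability Letters}, \textbf{6}, pp 181--189.
\end{description}}

\end{document}
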